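# Small Counterexamples for Identities about Probabilities and Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether an equation between probabilistic, interventional, or counterfactual expressions holds in every model of a given causal diagram. The expressions may contain conditional probabilities, products, and summation operators. Validity in the surrounding logic is co-succ∃ℝ-hard for prescribed ranges and undecidable for arbitrary finite ranges. We show that neither barrier applies to equations. An equation that fails for some finite ranges already fails in a model with polynomially many values per variable and a description of polynomial length. Consequently, validity over all finite ranges is decidable, and it lies in the counting hierarchy. For equations without division, it is complete for the class $\mathsf{C_=P}$ on each level of Pearl's Causal Hierarchy.

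## 1 Introduction

Many results in causal inference state that an equation holds in every model of a diagram. For the diagram $X\to Z\to Y$ with a hidden common cause of $X$ and $Y$, one such result is the front-door formula [Pearl, 2009]

$$P(y\mid do(x))=\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)P(x'). \tag{1}$$

On the counterfactual level, the mediation formula [Pearl, 2001]

$$P\big(Y_{x,Z_{x'}}=y\big)=\sum_z P(y\mid x,z)P(z\mid x') \tag{2}$$

holds for the diagram with edges $X\to Z\to Y$ and $X\to Y$. Both statements hold however many values the variables have. This cannot be established by testing binary models. For the chain $X\to Z\to Y$, the equation

$$P(y\mid do(x))-P(y\mid do(x'))=\big(P(Z{=}1\mid x)-P(Z{=}1\mid x')\big)\big(P(y\mid Z{=}1)-P(y\mid Z{=}0)\big)$$

holds when $Z$ is binary and can fail when $Z$ has three values.

Checking formulas such as (1) is the task with which van der Zander, Bläser, and Liśkiewicz [2023] motivate their languages with summation. They reduce it to validity and prove that validity is co-succ∃ℝ-complete, hence co-NEXPTIME-hard, for a fixed range. Without a bound on the ranges, such languages are undecidable [Ibeling et al., 2024]. These results leave open whether the motivating task is itself that hard, and whether it is decidable for unspecified ranges.

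**Our Contribution.** We answer both questions for all equations in the language of van der Zander et al., extended by nested counterfactuals and inverse probability weights. Let $\mathrm{VALID}_{all}$ be the problem of deciding whether an equation holds in all models of a diagram with finite ranges. Let $\mathrm{VALID}_{fix}$ be the variant in which the ranges are part of the input.

**Theorem 1.1 (Main).**

1. *If an equation of size $s$ fails in some finite-range model of a diagram with $n$ variables, then it fails in a positive model in which every variable has $O\big((ns)^3\log(ns)\big)$ values. This model has a description of length polynomial in $ns$.*
2. *$\mathrm{VALID}_{all}$ and $\mathrm{VALID}_{fix}$ belong to $\mathsf{coNP}^{\mathsf{PP}^{\mathsf{PP}}}\subseteq\mathsf{PSPACE}$.*
3. *For equations without division, both problems are $\mathsf{C_=P}$-complete. Hardness holds already for purely probabilistic equations in one random variable.*

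The difficulty lies in conditional probabilities under a summation sign. Clearing their denominators gives polynomials whose degree grows with the ranges, so interpolation alone gives no bound. We proceed in two steps. First, a dimension argument shows that some counterexample is a perturbation of uniform noise in few parameters. Most values are interchangeable in such a model. Second, we replace these values by a few values with *complex* probabilities and then return to a genuine model.

**Exact Counting.** A $\mathsf{GapP}$ function is a difference of two $\#\mathsf P$ functions, and $\mathsf{C_=P}$ consists of the zero sets of $\mathsf{GapP}$ functions [Wagner, 1986; Fenner et al., 1994]. A standard complete problem asks whether two Boolean formulas on the same variables have equally many satisfying assignments. The counting hierarchy $\mathsf{PP}\subseteq\mathsf{PP}^{\mathsf{PP}}\subseteq\cdots$ contains both classes in Theorem 1.1 and is contained in $\mathsf{PSPACE}$.

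**Previous Work on Validity and Verification.** Without summation, satisfiability is NP-complete for linear terms [Fagin et al., 1990] and ∃ℝ-complete for polynomial terms [Mossé et al., 2022]. Dörfler et al. [2025] classify languages with summation, and Bläser et al. [2025] add a diagram to the input. All these languages allow inequalities and negation. The undecidability result of Ibeling et al. uses implications between equations and rests on the theorem of Li [2023]. For languages with summation, the picture is now as follows (†: van der Zander et al. [2023]; ‡: Ibeling et al. [2024]).

| Formulas | Prescribed ranges | All finite ranges | Source |
|---|---|---|---|
| full logic | co-succ∃ℝ-hard | undecidable | †, ‡ |
| equations | in $\mathsf{coNP}^{\mathsf{PP}^{\mathsf{PP}}}$ | in $\mathsf{coNP}^{\mathsf{PP}^{\mathsf{PP}}}$ | Thm. 1.1 |
| equations without division | $\mathsf{C_=P}$-complete | $\mathsf{C_=P}$-complete | Thm. 1.1 |

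Closest to our work are two recent papers on verification. Freni et al. [2026] point out that identification algorithms [Shpitser and Pearl, 2006] find one correct formula but do not check a given one. They give a randomized test that is correct relative to a chosen parametric family, and they ask for nonparametric guarantees. Tikka [2026] gives a test that is sound for the nonparametric model but incomplete. Theorem 1.1 provides a sound and complete test over all finite ranges, including counterfactuals. It does not cover all formulas of these two papers, since we exclude summation in a denominator below another sum. Known cardinality bounds, such as that of Rosset et al. [2018], bound the ranges of the *hidden* variables in terms of those of the observed ones.

Our dimension argument adapts the method by which Forbes [2015] finds monomials of small support, using the shifted partial derivatives of Kayal [2012]. Our coordinates for causal models combine the response functions of Balke and Pearl [1994] with a variant of the parametrization of Drton and Richardson [2008]. That genuine models have full dimension in these coordinates also follows from Evans [2018]. We prove the explicit versions that we need.

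**Structure of the Paper.** Sections 2 and 3 define the language and the problems. Section 4 introduces the coordinates, and Section 5 constructs sparse counterexamples. In Section 6 we shrink their ranges and prove Theorem 1.1. Two proofs are deferred to the appendix.

## 2 Preliminaries

**Syntax.** A *causal diagram* $G$ is a directed acyclic graph on $n$ random variables, together with a set of bidirected edges. Variables, constants $a$, and dummies $x$ each have a *sort*, and variables of the same sort share a range. Thus we cover both a common range for all variables and a separate range for each. Values $t$, events $\delta$, denominators $b$, and terms $e$ are given by

$$
\begin{aligned}
t&::=a\mid x\mid V[X_1{=}t_1,\dots,X_j{=}t_j], &
\delta&::=(t=t')\mid\neg\delta\mid\delta\wedge\delta',\\
b&::=P(\delta)\mid b+b'\mid b\cdot b', &
e&::=P(\delta)\mid 1/b\mid e+e'\mid e-e'\mid e\cdot e'\mid \textstyle\sum_x e .
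\end{aligned}
$$

Sorts must match, and the $X_i$ are distinct. The bracket denotes the value of $V$ under the listed interventions, and $V$ abbreviates $V[\,]$. As usual, $P(x)$ stands for $P(X=x)$, and $P(\delta\mid\delta')$ for $P(\delta\wedge\delta')\cdot 1/P(\delta')$. The left side of (2) is $P(Y[X{=}x,Z{=}Z[X{=}x']]=y)$.

We write every equation as $e=0$. Throughout, $s$ is the number of symbols of $e$, and $m=ns$.

**Semantics.** Each sort has a nonempty finite range containing its constants, and distinct constants denote distinct values. A *model* of $G$ has independent exogenous variables, one for each variable and one for each bidirected edge. Each $V$ is a function of its parents, its own exogenous variable, and those of the bidirected edges at $V$.

A *row* of $V$ is a pair $(V,p)$, where $p$ assigns values to the parents of $V$. A *table* assigns a value of $V$ to every row $(V,p)$, for all $V$. The exogenous variables determine a random table, and we identify the model with the law of this table. The model is *positive* if every table has positive probability.

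Given values for the dummies, an event is evaluated on a table as follows. For a bracket, first evaluate the $t_i$. Then go through the variables in topological order and look up one row for each variable that is not intervened on. Altogether, at most $m$ rows are looked up. We call the partial table of these rows a *run*. Every table extends exactly one run, and the run determines the truth of the event.

Sums extend over the range of their dummy. A term is *defined* if no denominator met in its evaluation is zero. A *counterexample* to $e=0$ consists of ranges, a model, and values of the free dummies for which $e$ is defined and nonzero.

By renaming bound dummies and distributing products, we can write $e$ as a signed sum of terms

$$\sum_{y_1}\cdots\sum_{y_l}\ \frac{P(\delta_1)\cdots P(\delta_i)}{b_1\cdots b_j}. \tag{3}$$

Each has $l\le s$ and at most $s$ occurrences of $P$. If the ranges have size at most $c\ge2$, expanding the sums as well gives at most $c^s$ fractions in total.

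**Complexity Notation.** Reductions are polynomial-time many-one reductions. The class $\mathsf{GapP}$ contains the polynomial-time computable integer functions. It is closed under uniform sums of exponentially many terms and uniform products of polynomially many terms [Fenner et al., 1994]. Oracles for $\#\mathsf P$ and $\mathsf{PP}$ are interchangeable.

## 3 Validity Problems

The problem $\mathrm{VALID}_{all}$ takes $G$ and $e$ and asks whether $e=0$ has no counterexample. In $\mathrm{VALID}_{fix}$, the sizes of the ranges are also given, in binary, and only these ranges are considered. Neither problem assumes positivity. Outermost quotients are covered too, since $e_1/e_2=e_3/e_4$ has the same counterexamples as $e_2e_4(e_1e_4-e_3e_2)=0$.

We begin with the lower bound.

**Proposition 3.1.** *Both problems are $\mathsf{C_=P}$-hard, even for equations in one random variable without interventions and without division.*

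*Proof.* Let
$$I(x)=P(X{=}0\wedge X{=}x)\,P(X{=}1)+P(X{=}1\wedge X{=}x)\,P(X{=}0).$$
This equals $P(X{=}0)P(X{=}1)$ for $x\in\{0,1\}$ and is zero otherwise. For a Boolean formula $\varphi$ in $r$ variables, put
$$e_\varphi=\sum_{x_1}\cdots\sum_{x_r}I(x_1)\cdots I(x_r)\,P\big(X{=}1\wedge\varphi(X{=}x_1,\dots,X{=}x_r)\big).$$
Its value is $\#\varphi\cdot P(X{=}0)^rP(X{=}1)^{r+1}$, where $\#\varphi$ counts the satisfying assignments. For every range containing $0$ and $1$, the equation $e_\varphi=e_\psi$ is therefore valid exactly when $\#\varphi=\#\psi$. ∎

The next proposition, proved in Appendix A, shows the role of the restrictions in Theorem 1.1.

**Proposition 3.2.**

1. *Some equations of size $s$ have counterexamples, but only with a range of size $\Omega(\sqrt s)$.*
2. *Validity of a single inequality over all finite ranges is undecidable.*
3. *If arbitrary terms are allowed as denominators, both validity problems are $\mathsf{PSPACE}$-hard.*

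## 4 Coordinates for Causal Models

Fix the ranges. For sets of variables, *connected* and *component* refer to the bidirected edges within the set. Different components of a set depend on disjoint sets of exogenous variables. Hence every model satisfies:

> **(I)** For every set $A$ of variables, the marginal on the rows of $A$ is the product of the marginals on the rows of the components of $A$.

**Definition 4.1.** A *formal model* is a complex-valued measure on tables that has total mass one and satisfies (I).

Terms are evaluated in formal models just as in models, which gives the notion of a *formal counterexample*.

In each sort, choose a reference value $o$ and a complex *base measure* $\mu$ of total mass one. Write $\mathbf 1_v$ for the point mass at $v$. A *fragment* $\alpha$ is a partial table that assigns no row the reference value. Its *support* is the set of variables that have a row in $\alpha$. It is *connected* if its support is nonempty and connected. Define the product measure

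$$\nu_\alpha=\bigotimes_{\rho\in\operatorname{dom}\alpha}(\mathbf 1_{\alpha(\rho)}-\mathbf 1_o)\ \otimes\bigotimes_{\rho\notin\operatorname{dom}\alpha}\mu .$$

For a vector $\theta$ with one complex entry per connected fragment, let

$$P_\theta=\sum_{\{\alpha_1,\dots,\alpha_j\}}\theta_{\alpha_1}\cdots\theta_{\alpha_j}\ \nu_{\alpha_1\cup\dots\cup\alpha_j}. \tag{4}$$

The sum runs over all sets of connected fragments with pairwise disjoint supports, including the empty set. We call $\alpha$ *active* if $\theta_\alpha\ne0$.

**Example 4.2.** In $X\leftrightarrow Y\leftrightarrow Z$ with binary ranges, each variable has one row, and a fragment is determined by its support. There are six parameters, for the supports $X,Y,Z,XY,YZ,XYZ$. The coefficient of $\nu_{XZ}$ is $\theta_X\theta_Z$, which expresses the independence of $X$ and $Z$.

**Lemma 4.3.**

1. *For every choice of base measures, $\theta\mapsto P_\theta$ is a bijection onto the formal models.*
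2. *Each $P_\theta(\delta)$ is a polynomial in $\theta$ of degree at most $n$. It involves only parameters of fragments with at most $m$ rows.*
3. *Let the base measures be uniform and the ranges have size at most $c$. Suppose that at most $k\ge1$ fragments are active, each with at most $m$ rows. If $\theta$ is real and $|\theta_\alpha|\le(2kc^m)^{-n}$ for all $\alpha$, then $P_\theta$ is a positive model of $G$.*

*Proof.* (1) The measures $\mu$ and $\mathbf 1_v-\mathbf 1_o$, for $v\ne o$, form a basis of the measures on one row. So every measure on tables has a unique expansion $\sum_\alpha a_\alpha\nu_\alpha$. Marginalizing to $A$ removes exactly the terms whose support is not contained in $A$. Hence the measure is a formal model if and only if $a_\emptyset=1$ and $a_\alpha=\prod_S a_{\alpha|S}$ for every $\alpha$, where $S$ runs over the components of the support. In particular, the coefficients of connected fragments can be chosen freely.

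In (4), $a_\alpha$ is the sum of $\prod_S\theta_{\alpha|S}$ over all partitions of the support into connected sets $S$. This sum factors over components. For connected $\alpha$, it equals $\theta_\alpha$ plus a polynomial in parameters with smaller support. This triangular system has a unique solution for every choice of the connected coefficients.

(2) Each product in (4) has at most $n$ factors. The event $\delta$ is a disjoint union of sets, each consisting of the tables that extend one run. Such a set has $\nu_\alpha$-measure zero unless the run contains every row of $\alpha$, because $\mathbf 1_v-\mathbf 1_o$ has total mass zero. Runs have at most $m$ rows.

(3) Put $\tau=1/(2kc^m)$. For each active $\alpha$, write $\theta_\alpha=\prod_V\varepsilon_{\alpha,V}$ with real $|\varepsilon_{\alpha,V}|\le\tau$, where $V$ runs over the support. Choose a bidirected spanning tree of the support. On each tree edge, place a fresh uniform sign $\pm1$ as part of that edge's exogenous variable. Let $\sigma_{\alpha,V}$ be the product of these signs at $V$.

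Given all signs, let each $V$ use its own exogenous variable to draw its rows from
$$\nu^V_\emptyset+\sum_{\alpha:\ V\in\operatorname{supp}\alpha}\varepsilon_{\alpha,V}\,\sigma_{\alpha,V}\,\nu^V_\alpha .$$
Here $\nu_\alpha^V$ is the factor of $\nu_\alpha$ on the rows of $V$, and the sum runs over active fragments. The density of $\nu_\alpha^V$ with respect to the uniform law has absolute value at most $c^m$. So the displayed measure is a probability distribution with density at least $1/2$.

For $A\subseteq\operatorname{supp}\alpha$, the expectation of $\prod_{V\in A}\sigma_{\alpha,V}$ is one if $A$ is empty or the whole support. Otherwise it is zero, because some tree edge has exactly one end in $A$. Multiplying the displayed measures over all $V$ and averaging over the signs therefore gives (4). ∎

## 5 Sparse Counterexamples

The vector $\theta$ has exponentially many relevant entries, even for binary ranges. The next lemma shows that a counterexample needs few of them. It is proved in Appendix B.

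**Lemma 5.1.** *Let $F=\sum_{i=1}^T A_i/B_i$ be a nonzero rational function over $\mathbb C$. Suppose that the polynomials $A_i,B_i$ have degree at most $d\ge1$ and that $B_i(0)\ne0$. Then there is a set of at most $23d(\ln T+2)$ variables such that $F$ remains nonzero when all other variables are set to zero.*

**Proposition 5.2.** *Suppose that $e=0$ has a formal counterexample whose ranges have size at most $c$, where $c\ge3$. Then it has a counterexample with the same ranges whose model is positive and equal to $P_\theta$ for uniform base measures, where:*

- *at most $69ms\ln c$ fragments are active, each with at most $m$ rows;*
- *the entries of $\theta$ are rational, with bit length polynomial in $m$ and $\log c$.*

*Proof.* Keep the values of the free dummies, and let $F(\theta)$ be the value of $e$ in $P_\theta$. By (3) and Lemma 4.3(2), $F$ is a sum of $T\le c^s$ fractions $A_i/B_i$ with degrees at most $m$. By Lemma 4.3(1), it is defined and nonzero at some complex point.

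Every denominator $b$ is a sum of products of probabilities. Since $b$ is nonzero in some formal model, one of these products involves only nonempty events. Hence $b>0$ in $P_0$, which is the uniform law on tables. Thus $B_i(0)\ne0$.

By Lemma 5.1, $F$ remains nonzero when all but $k\le23m(s\ln c+2)\le69ms\ln c$ parameters are set to zero. We may take their fragments to have at most $m$ rows, since no others occur in $F$. If $k=0$, then $P_0$ is the desired model.

Otherwise, the restriction of $F\cdot\prod_iB_i^2$ is a nonzero polynomial of degree at most $2Tm$. It cannot vanish on a grid with $2Tm+1$ points per coordinate. Take equally spaced points in $[0,(2kc^m)^{-n}]$, and choose a grid point at which it does not vanish. There $F$ is defined and nonzero, and Lemma 4.3(3) gives a positive model. ∎

In particular, an equation that has a formal counterexample has a genuine one with the same ranges.

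## 6 Proof of the Main Theorem

A sparse counterexample singles out only $O(m^3\log c)$ values. We now remove most of the others. They cannot simply be merged, since the sums in $e$ visit each of them separately and may divide by its probability.

**Proposition 6.1.** *If $e=0$ has a counterexample with ranges of size at most $c$, where $c\ge3$, then it has one with ranges of size at most $80m^3\ln c$.*

*Proof.* Take the counterexample $P_\theta$ of Proposition 5.2. Call a value *special* if it is a reference value, a constant of $e$, or the value of a free dummy, or if it occurs in an active fragment as a parent value or an entry. A row and its entry mention at most $n$ values. So each sort has at most
$$69ms\ln c\cdot mn+s+1\le69m^3\ln c+2m$$
special values. If a sort has fewer than $s$ other values, declare these special too.

Call the remaining sorts *large*. A large sort has $N\ge s$ nonspecial values, all with the same base mass $\eta$. Both $N$ and $\eta$ depend on the sort, which we suppress in the notation.

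*Step 1: Changing the nonspecial values.* A *bulk* consists of a finite multiset of complex numbers for each large sort. It is *admissible* if, in each large sort, its $i$th power sum is $N\eta^i$ for $i=1,\dots,m$. The *original bulk*, consisting of $N$ copies of $\eta$, is admissible.

Given an admissible bulk, form new ranges from the special values and one new value for each member of the bulk. Special values keep their base masses, and the base mass of a new value is the corresponding member. The condition for $i=1$ makes the total mass one. Keep the same active fragments and parameters. By Lemma 4.3(1), formula (4) defines a formal model on the new ranges.

Consider an assignment to the bound dummies of a term (3). Its *type* $\pi$ records which dummies receive which special values, and which of the other dummies receive equal values. Call the nonspecial values that it uses *named*, and let $\xi_1,\dots,\xi_h$ be their masses, so that $h\le s$.

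We claim that, for each event $\delta$ of the term,

$$P(\delta)=Q_{\delta,\pi}(\xi_1,\dots,\xi_h), \tag{5}$$

where $Q_{\delta,\pi}$ is a polynomial with rational coefficients that does not depend on the admissible bulk.

To see this, group the runs of $\delta$ by *shape*. The shape of a run is obtained by replacing its unnamed nonspecial values with placeholders, in order of first appearance. Evaluation only looks up rows and tests equality. Hence $\pi$ determines a finite list of shapes, and each shape determines the truth of $\delta$.

Let $\alpha$ be a union of active fragments as in (4). It mentions only special values. So the $\nu_\alpha$-measure of the tables extending a run is a rational constant times a monomial in the masses of its nonspecial entries, and both depend only on $\alpha$ and the shape. This monomial has degree at most $m$. Every placeholder has a positive exponent, because it first appears as the entry of a row.

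We now sum over all ways of filling the placeholders with distinct unnamed values. In each sort, this gives a sum
$$\sum_{u_1,\dots,u_j\text{ distinct}}\mu(u_1)^{i_1}\cdots\mu(u_j)^{i_j},\qquad i_1,\dots,i_j\ge1,\quad i_1+\dots+i_j\le m .$$
By inclusion–exclusion, this is a fixed integer polynomial in the first $m$ power sums of the unnamed masses. This holds for any number of unnamed values, including fewer than $j$. The $i$th of these power sums is $N\eta^i$ minus the $i$th powers of the named masses of that sort. This proves (5).

Consequently, each denominator $b$ is given by a polynomial $Q_{b,\pi}$ in the named masses. Every type occurs in the original model, since $N\ge s$, and $e$ is defined there. Thus

$$Q_{b,\pi}\ne0\quad\text{when each argument equals the }\eta\text{ of its sort}. \tag{6}$$

*Step 2: Generic blocks.* For each large sort and each integer $j$ with $0<|j|\le N$, we construct a multiset $K_j$ of $2m$ complex numbers whose $i$th power sum is $j\eta^i$ for $i=1,\dots,m$. We also put $K_0=\emptyset$.

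Choose $m$ members of each nonempty block so that all chosen numbers, over all blocks and sorts, are algebraically independent over $\mathbb Q$. By Newton's identities, there are $m$ further complex numbers that give the block its prescribed power sums.

Newton's identities also show that a block is algebraic over *any* $m$ of its members. Hence any selection of $m$ members from each nonempty block is a transcendence basis of the field generated by all blocks. In particular, any $s\le m$ block members are algebraically independent.

Let $\Xi$ be the finite set of all block members and all the numbers $\eta$, each labelled with its sort. No $Q_{b,\pi}$ vanishes on arguments from $\Xi$ of the appropriate sorts, even with repetitions. Otherwise, algebraic independence would let us replace each block member by the $\eta$ of its sort, contradicting (6).

*Step 3: Extrapolation.* Describe a bulk with members in $\Xi$ by its vector of multiplicities $w\in\mathbb N^{\Xi}$. Let $\Phi(w)$ be the value of $e$ computed from (3), using the right side of (5) for every probability. By Step 2, $\Phi(w)$ is defined for every $w$. For admissible $w$, it is the value of $e$ in the corresponding formal model.

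The number of assignments with a given type and given named masses is a product of falling factorials in the entries of $w$, of total degree at most $s$. The fraction that such an assignment contributes does not depend on $w$. Therefore **$\Phi$ is a polynomial in $w$ of degree at most $s$.**

In each large sort, consider the multisets
$$\Gamma_j=\{\eta\}+K_{j-1}+K_{-j},\qquad \Delta_j=K_j+K_{-j}\qquad(1\le j\le N).$$
Each has at most $4m+1$ members, and its first $m$ power sums are zero. As multiplicity vectors, they satisfy the telescoping identity

$$N\cdot\{\eta\}=K_N+\sum_{j=1}^N(\Gamma_j-\Delta_j). \tag{7}$$

Let $w_0$ be the admissible bulk consisting of $K_N$ in each large sort. Let $g_1,\dots,g_M$ list the vectors $\Gamma_j,\Delta_j$ of all large sorts, and put
$$\Psi(z_1,\dots,z_M)=\Phi(w_0+z_1g_1+\dots+z_Mg_M).$$
This polynomial has degree at most $s$. By (7), one of its values is the value of $\Phi$ at the original bulk, so $\Psi\ne0$.

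By Newton interpolation, a polynomial of degree at most $s$ is determined by its values at the points $z\in\mathbb N^M$ with $z_1+\dots+z_M\le s$. So $\Psi(z)\ne0$ at one of these points. The bulk $w_0+\sum_iz_ig_i$ has nonnegative multiplicities and is admissible. It has at most $2m+s(4m+1)\le7m^2$ members in each sort.

We have found a formal counterexample whose ranges have size at most $69m^3\ln c+3m+7m^2\le80m^3\ln c$. Proposition 5.2 turns it into a counterexample. ∎

*Proof of Theorem 1.1.* (1) Choose a counterexample whose largest range has the least possible size $c$, and put $a=80m^3$. If $c\ge3$, Proposition 6.1 gives $c\le a\ln c$, and hence $c\le2a\ln a=O(m^3\log m)$. Now apply Proposition 5.2 with the bound $\max(c,3)$. The resulting positive model is described by its ranges, active fragments, and parameters, which have polynomial total length.

For the other two parts, call a *witness* a description of ranges, values of the free dummies, and a rational vector $\theta$ given by its active fragments. For $\mathrm{VALID}_{fix}$, the ranges must be the prescribed ones. By part (1) and Proposition 5.2, an instance of either problem is invalid if and only if $e$ is defined and nonzero at some witness of polynomially bounded length. We need not check that $P_\theta$ is nonnegative, since formal counterexamples suffice.

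Let $q$ be a common denominator of the parameters, and let $L=q^n\prod_D|D|^m$, where $D$ runs over the ranges. Then $L\cdot P_\theta(\delta)$ is a sum of polynomial-time computable integers, indexed by the sets of active fragments in (4) and the runs on which $\delta$ is true. It is therefore a $\mathsf{GapP}$ function of the witness, the event, and the values of the dummies.

(3) Without division, (3) and the closure properties of $\mathsf{GapP}$ show that $L^s$ times the value of $e$ is a $\mathsf{GapP}$ function of the instance and the witness. The sum of its squares over all witnesses within the length bound is again in $\mathsf{GapP}$. This sum is zero exactly for the valid instances, which proves membership in $\mathsf{C_=P}$. Hardness is Proposition 3.1.

(2) In general, the value of $e$ at a witness is a sum of exponentially many fractions $u_i/v_i$. The integers $u_i,v_i$ have polynomial length and can be computed from the witness and $i$ with a $\#\mathsf P$ oracle. The value is defined exactly when all $v_i$ are nonzero.

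To certify invalidity, guess a witness and a prime $p$ of polynomial length. Check that $p$ divides no $v_i$ and that
$$\sum_i\big(u_iv_i^{-1}\bmod p\big)\not\equiv0\pmod p .$$
Each check takes one query to a $\#\mathsf P^{\#\mathsf P}$ oracle. If both succeed, the value is defined and nonzero.

Conversely, suppose that the value is defined and nonzero. Then $(\sum_iu_i/v_i)\prod_iv_i^2$ is a nonzero integer of at most exponential length. Some prime of polynomial length does not divide it, and this prime passes both checks. Hence invalidity is in $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$. ∎

## 7 Discussion

Checking an identity in a causal diagram avoids both the co-NEXPTIME lower bound and the undecidability of the logic in which the identity is written. On all three levels of the hierarchy, a false identity has a short counterexample on small ranges. The proof also shows that the answer depends only on the independence property (I). For example, it does not change if one allows hidden causes shared by whole cliques of bidirected edges, or if one requires positivity.

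The theorem has three limits. First, with division, we have not closed the gap between $\mathsf{C_=P}$ and $\mathsf{coNP}^{\mathsf{PP}^{\mathsf{PP}}}$. Second, we treat only finite ranges. Third, our method does not handle arbitrarily nested sums and quotients, which some identification algorithms produce. By Proposition 3.2, allowing all terms as denominators takes the problem out of the counting hierarchy, unless that hierarchy equals $\mathsf{PSPACE}$. It would be interesting to know whether polynomial ranges still suffice in that case.

## Appendix

### A Missing Proofs in Section 3

*Proof of Proposition 3.2.* (1) The equation
$$\sum_{x_1}\cdots\sum_{x_k}\ \prod_{i<j}\big(P(X{=}x_i)-P(X{=}x_j)\big)^2=0,$$
with the product written out, has size $O(k^2)$. It fails exactly when $X$ has $k$ values with pairwise distinct probabilities.

(2) Take variables $X_1,\dots,X_r$ of distinct sorts. Since $1=P(X_i=X_i)$, the term $N_i=\sum_{x_i}1$ is the size of the range of $X_i$. For an integer polynomial $f$, the inequality $f(N_1,\dots,N_r)^2\ge1$ is valid if and only if $f$ has no zero in the positive integers. This is undecidable [Matiyasevich, 1993].

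(3) We translate a quantified Boolean formula into a term whose value is its truth value in every model. For a dummy $x$, the term $\iota_a(x)=P(x=a)$ is the indicator of $x=a$. Translate the quantifier-free part $\varphi$ as $P(\varphi(x_1{=}1,\dots,x_r{=}1))$.

Suppose that $f$ has values in $\{0,1\}$ and that the next quantifier binds $x$. Then $u=\sum_x(\iota_0(x)+\iota_1(x))f$ has values in $\{0,1,2\}$. The functions $1$, $1/(u+1)$, and $1/(u+2)$ are linearly independent on this set. Hence, for each of the two quantifiers, there are fixed rational numbers $\lambda,\lambda_0,\lambda_1$ such that
$$\lambda+\sum_z\frac{\lambda_0\,\iota_0(z)+\lambda_1\,\iota_1(z)}{u+1+\iota_1(z)}$$
is the truth value after quantification. This term is always defined and contains only one copy of $f$. The full translation $e$ therefore has linear size, and $e=1$ is valid exactly when the formula is true. ∎

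### B Missing Proofs in Section 5

*Proof of Lemma 5.1.* We follow the approach of Forbes [2015], with quotients in place of powers. Choose an inclusion-minimal set of variables $\theta_1,\dots,\theta_k$ on which $F$ remains nonzero, and set the others to zero. Put $r=\lceil\ln T\rceil+1$. If $k<2r$, we are done, so assume $k\ge2r$.

Since $B_i(0)\ne0$, the function $F$ has a power series at $0$. By minimality, every monomial of this series contains all $k$ variables. Let $\theta^a$ be its least monomial in the graded lexicographic order.

Put $\ell=kd$. Consider the series $\theta^g\,\partial_IF$, where $I\subseteq\{1,\dots,k\}$ has size $r$, the operator $\partial_I$ differentiates once in each variable of $I$, and $\theta^g$ is a monomial of degree at most $\ell$ in the variables outside $I$.

The least monomial of this series has exponent $a-\chi_I+g$, where $\chi_I$ is the indicator vector of $I$. This exponent determines $I$, as the set of coordinates in which it is smaller than $a$, and then it determines $g$. So these series are linearly independent.

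On the other hand, each of them has the form $\sum_iH_i/B_i^{r+1}$ with polynomials $H_i$ of degree at most $\ell+(r+1)d$. Comparing dimensions gives

$$\binom kr\binom{k-r+\ell}{k-r}\le T\binom{k+\ell+(r+1)d}{k}. \tag{8}$$

We have
$$\frac{\binom{k+\ell+(r+1)d}{k}}{\binom{k+\ell}{k}}\le\Big(1+\frac{(r+1)d}{\ell}\Big)^k\le\exp(r+1)$$
and, because $k\ge2r$,
$$\frac{\binom{k+\ell}{k}}{\binom{k-r+\ell}{k-r}}=\prod_{j=k-r+1}^{k}\Big(1+\frac\ell j\Big)\le(1+2d)^r\le(3d)^r .$$
Since $T\le\exp(r-1)$, inequality (8) yields
$$(k/r)^r\le\binom kr\le\big(3d\exp(2)\big)^r .$$
Thus $k\le23dr\le23d(\ln T+2)$. ∎
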